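# Differentially Private Tolerant Testing Is Equivalent to High-Confidence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample cost of differential privacy for arbitrary composite hypothesis tests that tolerate a small perturbation of the input distribution. We show that this cost is determined by a non-private quantity. Testing with privacy $\xi$ and error probability $\delta$ takes the same number of samples as testing without privacy and with error probability $\delta^{1/\xi}$, up to polylogarithmic factors and any fixed change in the tolerance. The equivalence holds problem by problem. It assumes no symmetry or convexity and does not depend on the domain size. Its new direction is an efficient black-box procedure that turns a private tester with constant error into a tester with error $e^{-1/\xi}$. The same analysis shows that every monotone tolerant tester can be made private at a cost that is additive in $1/\xi$.

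## 1 Introduction

A distribution tester receives independent samples and decides which of two families contains their source. When the samples describe people, one would like the decision to be differentially private. Aliakbarpour, Diakonikolas and Rubinfeld [3] showed that, for identity and closeness testing, privacy costs far less than the generic factor of $1/\xi$ in sample size. Optimal private testers have since been found for several problems, each through its own analysis.

These results leave open what determines the cost of privacy in general. Canonne, Kamath, McMillan, Smith and Ullman [12] answered this when each family is a single distribution. For composite hypotheses there is no general formula even without privacy. The natural goal is therefore to express the private sample complexity through a non-private one.

**Our Contributions.** We do this for all *tolerant* testing problems, in which the answer must stay correct when the source moves by $\tau$ in total variation distance. Let $\mathrm{Priv}(\tau,\xi,\delta)$ be the sample complexity with tolerance $\tau$, privacy $\xi$ and error $\delta$. Let $\mathrm{Conf}(\tau,\delta)$ be the sample complexity without privacy. For every pair of families and all $0\le\tau'<\tau\le 1/2$, we prove (Theorems 4.2 and 4.3)

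$$\tilde\Omega\Big((\tau-\tau')\cdot \mathrm{Conf}(\tau',\delta^{1/\xi})\Big)\;\le\;\mathrm{Priv}(\tau,\xi,\delta)\;\le\;\tilde O\Big(\mathrm{Conf}(\tau,\delta^{1/\xi})\Big).$$

The hidden factors are polylogarithmic in the sample size and in $1/(\tau-\tau')$. They do not involve the domain size.

The upper bound follows from known ideas, and the lower bound is our main result. Consider a $\xi$-private tester with $s$ samples and constant error. Repetition and the bounded differences inequality reach error $e^{-1/\xi}$ with a sample overhead of $\min\{1/\xi,\,\xi s\}$, which can be $\sqrt s$. At constant tolerance we reduce the overhead to $O(\log^3 s)$. The main result and its proof have three further consequences.

- **Private lower bounds without couplings.** A divergence bound of $K$ between two mixtures gives a lower bound for private tolerant testing at $\xi\approx1/K$ (Corollary 4.4).
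- **Unions.** At constant tolerance, a union of up to $e^{1/\xi}$ hypotheses can be tested privately at essentially the cost of its hardest member (Corollary 4.5).
- **Additive cost.** Suppose a tolerant tester over $[n]$ uses $t$ samples, and adding a sample never makes it less likely to reject. Then $\tilde O(t/\tau+\log n/(\tau^2\xi))$ samples suffice for private testing (Theorem 5.1).

The equivalence does not extend to non-tolerant testing, and its factor $\tau-\tau'$ is optimal. Section 6 gives the examples.

**Technical Overview.** Suppose a tester fails on a set of datasets of probability $e^{-K}$. Conditioned on this set, the $m$ samples have divergence at most $K$ from an i.i.d. sequence. Marton's argument [22] restores independence by changing about $\sqrt{Km}$ samples. A private tester withstands only about $1/\xi$ changes, so this is too many when $K\approx 1/\xi$.

We repair the sequence differently. We reveal the samples in order and use rejection sampling to extract an exactly i.i.d. subsequence. At rejection rate $\eta$, new samples must be inserted only $O(K/\eta)$ times, and privacy pays for these insertions. The rejected samples stay in the dataset as contamination, and we would like tolerance to pay for them. There are two obstacles.

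First, the rejected samples are correlated with the accepted ones. However, the tester is shown only a small random part of the data, and the visible rejected samples carry at most $K/4$ units of information about the accepted ones. We condition on the visible rejected samples and repeat the repair. All rounds share one subsampling step, so the sample overhead does not compound. After $O(\log m)$ rounds the correlation is negligible.

Second, tolerance covers only contamination that is itself drawn i.i.d. from some distribution. We therefore duplicate a few samples a Poisson number of times. A moment-matching identity then lets us regard every rejected sample as having a mixed Poisson multiplicity, with a negligible change in what the tester sees.

**Related Work.** Finite-sample private identity and closeness testers appear in [1, 3, 10], with optimal bounds in [1, 27]. Private estimators of additive functionals are given in [2, 19]. Simple hypotheses are characterized in [12], and their relation to robust testing is examined in [24]. A separate line of work determines the high-confidence complexity of identity, closeness and independence testing [14, 15].

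Passing between privacy and robustness to worst-case changes is well understood [4, 16, 18, 20]. Black-box privatization by examining all large subsets of the data appears in [21, 23], and efficient versions for monotone statistics in [8]. Theorem 4.3 combines these ideas, and we claim no novelty for it.

Blanc, Lange, Malik and Tan [6] and Blanc and Valiant [7] use subsampling to reduce adaptive corruption to oblivious corruption, with polynomial overhead. The two kinds of corruption are separated in [11]. We take the use of subsampling from this work, the sequential use of conditional laws from [22], and moment matching for Poisson mixtures from [13, 25, 26]. To our knowledge, the iterated repair and the resulting concentration inequality are new.

## 2 Preliminaries

**Notation and Basic Definitions.** We write $\log$ for the binary logarithm, $d_{TV}$ for total variation distance, $d_H$ for Hamming distance, and $\mathrm{KL}$ for relative entropy in nats. A multiset over $[n]$ is a vector in $\mathbb N^n$, and $e_x$ is one copy of $x$. For $u\in\mathbb R^n_{\ge0}$, the multiset $\mathrm{Poi}(u)$ has independent Poisson coordinates with means $u_x$.

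A *testing problem* is a pair $\mathcal P_0,\mathcal P_1$ of nonempty sets of distributions over $[n]$. A tester is *$\tau$-tolerant with error $\delta$* if, given i.i.d. samples from $q$:

- it accepts with probability at least $1-\delta$ whenever $d_{TV}(p,q)\le\tau$ for some $p\in\mathcal P_0$;
- it rejects with probability at least $1-\delta$ whenever $d_{TV}(p,q)\le\tau$ for some $p\in\mathcal P_1$.

$\mathrm{Conf}(\tau,\delta)$ is the least number of samples used by such a tester. Throughout, $0\le\tau\le1/2$ and $0<\delta\le1/3$.

**Differential Privacy.** Two datasets are *neighbors* if their Hamming distance is at most one.

**Definition 2.1.** A tester is *$\xi$-private* if the probability of each output changes by a factor of at most $e^\xi$ between neighbors. It has *sensitivity $\kappa$* if these probabilities change additively by at most $\kappa$.

We assume $0<\xi\le1$. A $\xi$-private tester has sensitivity $1-e^{-\xi}\le\xi$. We define $\mathrm{Priv}(\tau,\xi,\delta)$ like $\mathrm{Conf}(\tau,\delta)$, but over $\xi$-private testers. Appendix A lists the standard facts we use.

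## 3 Concentration under Resampling

Our main tool is Algorithm 1. It keeps about $t$ of its $m$ input samples and adds a small number of duplicates.

> **Algorithm 1:** Resample$(x_1,\dots,x_m;\ t,\rho)$
>
> 1. Set $L\gets\lceil2\log m\rceil$, $\gamma\gets t/m$ and $\eta\gets\rho/(10^4L^2)$.
> 2. For $k\in[L]$, set $\lambda_k\gets k^2/(12L)$, $a_k\gets2\gamma/\lambda_k$ and $b_k\gets8\eta a_k$.
> 3. Independently for each $i\in[m]$, choose one of the following:
>    - with probability $\gamma$, set $N_i\gets1$;
>    - for each $k\in[L]$, with probability $b_k$, draw $N_i\sim\mathrm{Poi}(\lambda_k)$;
>    - with the remaining probability, set $N_i\gets0$.
> 4. Output the multiset $\sum_iN_ie_{x_i}$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $t\ge1$, $0<\rho\le1/2$ and $\kappa\ge0$, and let $m\ge2$ satisfy $m\ge C(t/\rho)\log^3m$. Let $p$ be a distribution over $[n]$, and let $F:\mathbb N^n\to[0,1]$ satisfy:*

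1. *$F(S)\le F(S+e_x)+\kappa$ for all $S$ and $x$;*
2. *$\mathbf E\,F(\mathrm{Poi}(u))\le\beta$ for all $u\in\mathbb R^n_{\ge0}$ with $\|u-tp\|_1\le\rho t$.*

*Let $\bar F(X)$ be the expectation of $F(\mathrm{Resample}(X;t,\rho))$ over the coins of Algorithm 1. Then*

$$\Pr_{X\sim p^m}\Big[\bar F(X)>\beta+\tfrac1{10}\Big]\le\exp\left(-\frac{c\rho m}{\log^3m}\cdot\min\Big\{\rho,\frac1{\kappa t}\Big\}\right).$$

One should think of $F$ as the probability that an algorithm errs. Condition 1 is a one-sided sensitivity bound, and condition 2 is tolerance. When $\kappa=0$, the minimum equals $\rho$. The proof carries out the iterated repair described above and appears in Appendix B.

## 4 Private Testing: Equivalence with High-Confidence Testing

### 4.1 From Privacy to Confidence

We run the given tester on many resamples of a single dataset and take a vote. Below, $c_1$ is a small absolute constant and $C_1$ is a large one.

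> **Algorithm 2:** High-Confidence-Test$(\mathcal A,s,\kappa,\Delta,m)$
>
> 1. Set $t\gets800s$, $\rho\gets\max\{\Delta,1/(100\kappa s)\}$ and $K\gets c_1\Delta m/(\kappa s\log^3m)$.
> 2. Draw a dataset $X$ of $m$ samples.
> 3. Repeat $2\lceil200K\rceil+1$ times, with the same $X$:
>    - set $S\gets\mathrm{Resample}(X;t,\rho)$;
>    - if $|S|<s$, pad $S$ to size $s$ with copies of the element $1$;
>    - run $\mathcal A$ on $s$ elements of $S$, drawn in random order without replacement.
> 4. Output the majority answer.

**Theorem 4.1.** *Let $\mathcal A$ be a $\tau$-tolerant tester with $s$ samples, error $1/3$ and sensitivity $\kappa$. Let $0<\Delta\le\tau$, and let $m\ge2$ satisfy $m\ge C_1(s/\Delta)\log^3m$. Then Algorithm 2 is $(\tau-\Delta)$-tolerant with error at most $2e^{-K}$.*

A private tester with error $\delta$ yields a tester with sensitivity $O(\xi/\ln(1/\delta))$. Combining this with Theorem 4.1 gives our main result.

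**Theorem 4.2.** *Let $0\le\tau'<\tau$, $\Delta=\tau-\tau'$ and $s=\mathrm{Priv}(\tau,\xi,\delta)$. Then*

$$\mathrm{Conf}(\tau',\delta^{1/\xi})=O\Big(\frac s\Delta\log^3\frac s\Delta\Big).$$

Both theorems are proved in Appendix C.

### 4.2 From Confidence to Privacy

**Theorem 4.3.** *Let $\tau>0$ and $s=\mathrm{Conf}(\tau,\delta^{1/\xi})$. Then $\mathrm{Priv}(\tau,\xi,\delta)=O(s\log(s/\tau))$.*

A tester with very small error is correct on all large subsets of the data at once. Typical datasets under the two hypotheses are then far apart, and a noisy distance separates them. The details are in Appendix D.

### 4.3 Consequences

**Corollary 4.4.** *Let $m\ge2$. For $i\in\{0,1\}$, let $Q_i$ be a mixture of product distributions $p^m$ with $p\in\mathcal P_i$. If $\mathrm{KL}(Q_1\|Q_0)\le K$ and $\xi\le1/(K+2)$, then $\mathrm{Priv}(\tau,\xi,1/3)=\Omega(\tau m/\log^3m)$.*

For comparison, when $Q_0$ is a product distribution, Marton's coupling gives a lower bound only for $\xi=O(1/\sqrt{Km})$.

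**Corollary 4.5.** *Let $\mathcal P_0=\bigcup_{i\le M}\mathcal P_{0,i}$ and $\mathcal P_1=\bigcup_{j\le M}\mathcal P_{1,j}$, and let $\tau>0$. Suppose every pair $(\mathcal P_{0,i},\mathcal P_{1,j})$ has a $\xi$-private $\tau$-tolerant tester with $s$ samples and error $1/3$. Then*

$$\mathrm{Priv}(\tau/2,\xi,1/3)=\tilde O\big((1+\xi\log M)\,s/\tau\big).$$

The proofs are in Appendix E.

## 5 Private Testing via Monotone Testers

A tester on multisets is *monotone* if adding a sample never decreases its rejection probability. Examples are thresholds on collision counts and testers that reject on finding a certificate. Since monotonicity compares datasets of different sizes, we use Poisson sampling. Call such a tester *$(t,\tau)$-tolerant* if, for every $p\in\mathcal P_0\cup\mathcal P_1$ and every $u$ with $\|u-tp\|_1\le\tau t$, it gives the answer required for $p$ on input $\mathrm{Poi}(u)$ with probability at least $2/3$.

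**Theorem 5.1.** *Suppose a problem over $[n]$ has a monotone $(t,\tau)$-tolerant tester, where $t\ge1$ and $\tau>0$. Then $\mathrm{Priv}(0,\xi,1/3)=O(N\log^4N)$, where*

$$N=\frac t\tau+\frac{\log(2n)}{\tau^2\xi}.$$

The given tester need not have small sensitivity, because monotonicity is condition 1 of Theorem 3.1 with $\kappa=0$. The proof is in Appendix F. We do not know whether the same bound holds without monotonicity.

## 6 Limits of the Equivalence

**The factor $1/\Delta$ is necessary.** Take two coins with heads probabilities $1/2\pm2\tau$, and let $\xi\le\tau\le1/8$. A noisy count gives $\mathrm{Priv}(\tau,\xi,1/3)=O(1/(\tau\xi))$. The Bretagnolle–Huber inequality gives $\mathrm{Conf}(0,3^{-1/\xi})=\Omega(1/(\tau^2\xi))$.

**Tolerance is necessary even for well-separated hypotheses.** Consider non-tolerant closeness testing at constant distance, with $\xi=n^{-1/3}$. The private tester of [3] uses $O(n^{2/3})$ samples. Error $3^{-1/\xi}$ requires $\Omega(n^{2/3}\xi^{-1/3})=\Omega(n^{7/9})$ samples [14].

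**Tolerance alone does not make the cost of privacy additive.**

**Proposition 6.1.** *For every large $N$, there is a testing problem with $\mathrm{Conf}(1/10,1/3)=O(\sqrt N)$ and $\mathrm{Priv}(0,\xi,1/3)\ge\sqrt{N/(3\xi)}$ for all $\xi$.*

The construction, given in Appendix G, uses a domain of size exponential in $N$.

## A General Techniques

We use the chain rule and convexity of relative entropy, Pinsker's inequality $\|\nu-p\|_1^2\le2\,\mathrm{KL}(\nu\|p)$, and the following facts.

- **Laplace mechanism [17].** If $h$ changes by at most $1$ between neighbors, then any function of $h(X)+\mathrm{Lap}(1/\xi)$ is $\xi$-private. Also, $\Pr[\mathrm{Lap}(1/\xi)\ge y]=e^{-\xi y}/2$ for $y\ge0$.
- **Group privacy [17].** The output probabilities of a $\xi$-private algorithm on $X$ and $Y$ differ by a factor of at most $e^{\xi d_H(X,Y)}$.
- **Poisson approximation [5].** $d_{TV}(\mathrm{Bin}(N,\gamma),\mathrm{Poi}(N\gamma))\le\gamma$.
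- **Bretagnolle–Huber inequality [9].** The two error probabilities of any test between $Q_0$ and $Q_1$ sum to at least $e^{-\mathrm{KL}(Q_1\|Q_0)}/2$.
- **Majority vote.** If a tester has error $y\le1/3$, then the majority of $k$ runs on fresh samples has error at most $(4y(1-y))^{k/2}\le y^{k/20}$.

## B Proof of Theorem 3.1

We use the notation of Algorithm 1 and put $\sigma=\sum_ka_k$. For a large enough constant $C$,

$$\gamma\le\sigma\le40\gamma L\le\frac\eta{36},\qquad\sum_ka_k\lambda_k=2\gamma L,\qquad8L\eta\le1.\tag{1}$$

For $g\in\mathbb R^L$, let $\Pi(g)$ be the signed measure on the positive integers given by

$$\Pi(g)(N)=\sum_kg_k\,e^{-\lambda_k}\lambda_k^N/N!.$$

We specify a law on $\mathbb N$ by its restriction to the positive integers. For $0\le j\le L$, define

$$V_j=\gamma\mathbf 1_{\{1\}}+j\,\Pi(b).$$

By (1), $V_j$ puts mass at most $2\sigma$ on the positive integers and has mean at most $3\gamma L$. Algorithm 1 draws its multiplicities from $V_L$, while $V_0$ is plain subsampling.

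### B.1 Two auxiliary lemmas

**Lemma B.1.** *There is $\alpha\in\mathbb R^L$ with $|\alpha_k|\le a_k$ for all $k$ and $\|\Pi(\alpha)-\gamma\mathbf 1_{\{1\}}\|_1\le2^{-L}$.*

**Proof:** Let

$$\alpha_k=\frac\gamma{\lambda_k}\prod_{l\in[L],\,l\ne k}\frac{l^2}{l^2-k^2}.$$

The product has absolute value $2(L!)^2/((L-k)!\,(L+k)!)\le2$, so $|\alpha_k|\le a_k$. The product is also the value at $0$ of the $k$-th Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_L$. Hence $\sum_k\alpha_k\lambda_k^d$ equals $\gamma$ for $d=1$ and vanishes for $2\le d\le L$.

For $N\ge1$, expand

$$e^{-\lambda}\lambda^N/N!=\sum_{d\ge N}(-1)^{d-N}\binom dN\frac{\lambda^d}{d!}.$$

The terms with $d\le L$ contribute exactly $\gamma\mathbf 1_{\{1\}}$ to $\Pi(\alpha)$. Since $\lambda_k\le L/12$, the other terms have total absolute value at most

$$\sigma\sum_{d>L}\frac{(L/6)^d}{d!}\le\sum_{d>L}(e/6)^d\le2^{-L}.\qquad\Box$$

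Let $\psi(y)=y\ln y-y+1$, so that $\mathrm{KL}(\nu\|p)=\sum_xp(x)\,\psi(\nu(x)/p(x))$.

**Lemma B.2.** *For $y,\ell\ge0$ and $A\ge1$:*

*(a) $\psi(y)\le(y-1)^2$;*

*(b) if $|y-1|\le A|\ell-1|$, then $\psi(y)\le3A^2\psi(\ell)$;*

*(c) if $|\ell-1|\ge\eta/2$, then $|\ell-1|\le6\psi(\ell)/\eta$.*

**Proof:** The ratio $\psi(1+z)/z^2=\int_0^1\frac{1-u}{1+uz}\,du$ decreases on $[-1,\infty)$. It equals $1$ at $z=-1$ and exceeds $1/3$ at $z=1$. This gives (a), and also

$$\psi(1+|y-1|)\le\psi(y)\le3\psi(1+|y-1|).$$

For (b), it follows that

$$\psi(y)\le3\psi(1+A|\ell-1|)\le3A^2\psi(1+|\ell-1|)\le3A^2\psi(\ell).$$

For (c), convexity shows that $\psi(1+z)/z$ increases for $z>0$, and its value at $z=\eta/2$ is at least $\eta/6$. $\Box$

### B.2 One round of repair

A *state* is a random triple $(I,w,X)$ taking finitely many values, where $I\subseteq[m]$, $w\in\mathbb R^n_{\ge0}$ and $X\in[n]^I$. The array $X$ holds the samples accepted so far, and $w$ is the intensity of the contamination. The *defect* of the state is

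$$\mathbf E_{I,w}\ \mathrm{KL}\big(\mathrm{law}(X\mid I,w)\,\big\|\,p^I\big).$$

Its *level-$j$ output* is the multiset $\mathrm{Poi}(w)+\sum_{i\in I}N_ie_{X_i}$. Given the state, the multiplicities $N_i\sim V_j$ and the Poisson term are all independent.

**Lemma B.3.** *Let $0\le j<L$. Let $(I,w,X)$ be a state with defect $D<\infty$ and level-$(j+1)$ output $O$. There is a state $(I',w',X')$, with level-$j$ output $O'$, such that:*

*(a) its defect is at most $D/4$;*

*(b) $\mathbf E|I'|\ge\mathbf E|I|-\eta m$ and $\mathbf E\|w'\|_1\le\mathbf E\|w\|_1+36\gamma L(\eta m+6D/\eta)$;*

*(c) $\mathbf EF(O)\le\mathbf EF(O')+48\kappa\gamma LD/\eta+m2^{-L}$.*

**Proof:** We first define a randomized map for one sample and then apply it along the array.

**The map for one sample.** Let $\nu$ be a distribution whose support lies in that of $p$. Below, $x$ and $y$ range over the support of $p$. Put $\ell(x)=\nu(x)/p(x)$ and $v=\alpha+jb$. By (1), $|v_k|\le2a_k$. Define

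$$\theta(x)=\max\Big\{\frac\eta2,\ 1-\frac{1-\eta}{\ell(x)}\Big\},\qquad g_k(x)=\big(b_k+\theta(x)v_k\big)_+,$$

with $\theta(x)=\eta/2$ when $\ell(x)=0$. Since $\theta(x)\ge\eta/2$,

$$g_k(x)\le18\,\theta(x)a_k,\qquad\sum_kg_k(x)\le\theta(x)\,\eta/2.\tag{2}$$

Let $R_\nu$ be the following distribution on the disjoint union of $[n]$, $[n]\times[L]$ and $\{*\}$:

$$R_\nu(y)=(1-\eta)p(y),\qquad R_\nu(x,k)=\nu(x)g_k(x),\qquad R_\nu(*)=\eta-\sum_{x,k}R_\nu(x,k).$$

By (2), $R_\nu(*)\ge\eta/2$. Define the shortfall

$$f(y)=(1-\eta)p(y)-\nu(y)(1-\theta(y))=p(y)\big(1-\eta-(1-\eta/2)\ell(y)\big)_+.$$

On input $x$, the map takes one of three actions.

- *Keep:* with probability $1-\theta(x)$, output $x$.
- *Convert:* for each $k$, with probability $g_k(x)$, output $(x,k)$.
- *Refill:* otherwise, output an element $y$ or the symbol $*$, with probabilities proportional to $f(y)$ and $R_\nu(*)$.

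If $x\sim\nu$, the third action has probability $\sum_yf(y)+R_\nu(*)$. The output therefore has law exactly $R_\nu$.

We record three facts. First,

$$\ell\theta=\max\{\ell\eta/2,\ \ell-1+\eta\},\qquad\text{so}\qquad|\ell\theta-\eta|\le|\ell-1|.\tag{3}$$

Second, Lemma B.2(c) gives

$$\sum_{x:\ |\ell(x)-1|\ge\eta/2}p(x)\,|\ell(x)-1|\le\frac6\eta\,\mathrm{KL}(\nu\|p).\tag{4}$$

Third, $f(y)>0$ implies $\ell(y)\le1-\eta/2$ and $f(y)\le p(y)(1-\ell(y))$. Thus $\sum_yf(y)$ is also bounded by (4).

**The new state.** For $i\in I$, let $\nu_i$ be the conditional law of $X_i$ given $I$, $w$ and the earlier coordinates $X_{<i}$. By the chain rule,

$$\mathbf E\sum_{i\in I}\mathrm{KL}(\nu_i\|p)=D.\tag{5}$$

Apply the map for $\nu_i$ to $X_i$, using fresh coins for each $i$, and call the result $U_i$. Set

$$I'=\{i\in I:U_i\in[n]\},\qquad X'=(U_i)_{i\in I'},\qquad w'=w+\sum_{i:\,U_i=(x,k)}\lambda_ke_x.$$

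Given $(I,w)$, the outputs $U_{<i}$ depend only on $X_{<i}$ and independent coins. So the law of $U_i$ given $(I,w,X_{<i},U_{<i})$ is $R_{\nu_i}$.

**Proof of (a).** We claim that

$$\mathrm{KL}(R_\nu\|R_p)\le\tfrac14\,\mathrm{KL}(\nu\|p).\tag{6}$$

Write the left side as $\sum R_p\,\psi(R_\nu/R_p)$. The outcomes in $[n]$ contribute zero. For the outcomes $(x,k)$, we have

$$R_\nu(x,k)=p(x)\big(\ell b_k+\ell\theta v_k\big)_+,\qquad R_p(x,k)=p(x)(b_k+\eta v_k).$$

The second quantity lies between $6\eta a_kp(x)$ and $10\eta a_kp(x)$. By (3), the two differ by at most $3a_kp(x)|\ell(x)-1|$. Lemma B.2(b), with $A=1/(2\eta)$, bounds the total contribution of these outcomes by

$$\sum_{x,k}10\eta a_kp(x)\cdot\frac3{4\eta^2}\,\psi(\ell(x))=\frac{7.5\,\sigma}\eta\,\mathrm{KL}(\nu\|p).$$

By Lemma B.2(a) and Pinsker's inequality, the outcome $*$ contributes at most

$$\frac{(3\sigma\|\nu-p\|_1)^2}{\eta/2}\le\frac{36\sigma^2}\eta\,\mathrm{KL}(\nu\|p)\le\frac\sigma\eta\,\mathrm{KL}(\nu\|p).$$

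Since $\sigma/\eta\le1/36$, this proves (6).

The chain rule, convexity, (5) and (6) now give

$$\mathbf E\ \mathrm{KL}\big(\mathrm{law}(U\mid I,w)\,\big\|\,R_p^I\big)\le\mathbf E\sum_{i\in I}\mathrm{KL}(R_{\nu_i}\|R_p)\le D/4.$$

Let $H=(I',(U_i)_{i\in I\setminus I'})$. Under $R_p^I$, the conditional law of $X'$ given $H$ is $p^{I'}$. Applying the chain rule again,

$$\mathbf E\ \mathrm{KL}\big(\mathrm{law}(X'\mid I,w,H)\,\big\|\,p^{I'}\big)\le D/4.$$

The pair $(I',w')$ is a function of $(I,w,H)$, so (a) follows by convexity.

**Proof of (b).** Each index leaves $I$ with probability exactly $\eta$. By (1) and (2), an index with conditional law $\nu$ adds to $w$ an expected mass of at most

$$36\gamma L\sum_x\nu(x)\theta(x)=36\gamma L\Big(\eta+\sum_yf(y)\Big).$$

Summing over the indices and using (4) and (5) proves (b).

**Proof of (c).** Condition on $(I,w,X)$. We can write $O=\mathrm{Poi}(w)+\sum_{i\in I}Y_i$ and $O'=\mathrm{Poi}(w)+\sum_{i\in I}Y_i'$, where each sum has independent terms. Here $Y_i$ consists of a $V_{j+1}$-distributed number of copies of $X_i$. The term $Y_i'$ consists of a $V_j$-distributed number of copies of $U_i$ if $U_i\in[n]$, and of $\mathrm{Poi}(\lambda_k)$ copies of $x$ if $U_i=(x,k)$. It is empty if $U_i=*$.

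Fix $i$, and write $x=X_i$, $\nu=\nu_i$ and $\theta=\theta(x)$. Let $z=g(x)-b-\theta v$, which is a nonnegative vector. The actions *keep* and *convert* contribute the following measure on the positive multiplicities of $x$:

$$(1-\theta)V_j+\Pi(g(x))=V_{j+1}+\Pi(z)+\theta\big(\Pi(\alpha)-\gamma\mathbf 1_{\{1\}}\big).\tag{7}$$

The action *refill* contributes a further nonnegative measure on nonempty multisets.

Delete the last term of (7), and adjust the probability of the empty multiset to compensate. The result is a probability law, since its mass on nonempty multisets is at most $6\sigma<1$. By Lemma B.1, it is within total variation distance $2^{-L}$ of the law of $Y_i'$. Making this change for all $i$ alters $\mathbf EF(O')$ by at most $m2^{-L}$.

After the change, every nonempty multiset is at least as likely under $Y_i'$ as under $Y_i$. We may therefore couple them so that $Y_i'=Y_i$ unless $Y_i$ is empty. Then $O'$ contains $O$, and the extra samples come only from $\Pi(z)$ and from refills. We bound their expected number, averaging over $X_i\sim\nu$.

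- We have $z_k\le2\theta a_k$, and $z=0$ unless $\theta>4\eta$. In that case $\ell\ge1+\eta$ and $\ell\theta=\ell-1+\eta\le2(\ell-1)$. So $\Pi(z)$ contributes at most $8\gamma L\sum_{x:\,\ell(x)\ge1+\eta}p(x)(\ell(x)-1)$ samples.
- Refills contribute at most $3\gamma L\sum_yf(y)\le3\gamma L\sum_{y:\,\ell(y)\le1-\eta/2}p(y)(1-\ell(y))$ samples.

By (4) and (5), the expected number of extra samples over all indices is at most $48\gamma LD/\eta$. Condition 1 of the theorem now gives (c). $\Box$

### B.3 Completing the proof

Let

$$K=\frac{c\rho m}{\log^3m}\min\Big\{\rho,\frac1{\kappa t}\Big\},\qquad\Lambda=\frac{\gamma LK}\eta.$$

For small enough $c$, we have $K\le m$ and $\Lambda\le10^{-5}\min\{\rho t,1/\kappa\}$.

Suppose the event $\bar F>\beta+1/10$ has probability greater than $e^{-K}$, and let $X$ have law $p^m$ conditioned on this event. The state $([m],0,X)$ has defect at most $K$. Its level-$L$ output $O_L$ is the output of Algorithm 1, so $\mathbf EF(O_L)>\beta+1/10$.

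Apply Lemma B.3 for $j=L-1,\dots,0$. Call the final state $(I,w,X^*)$ and its level-$0$ output $O_0$. The defects along the way sum to at most $4K/3$, so

$$\mathbf EF(O_L)\le\mathbf EF(O_0)+64\kappa\Lambda+Lm2^{-L}\le\mathbf EF(O_0)+0.02.$$

The final defect is at most $K4^{-L}\le m^{-3}$. By Pinsker's and Jensen's inequalities, replacing $X^*$ by a fresh draw from $p^I$ changes $\mathbf EF(O_0)$ by at most $0.01$. The output then consists of $\mathrm{Poi}(w)$ and $\mathrm{Bin}(|I|,\gamma)$ independent samples from $p$. Replacing the binomial by a Poisson variable costs at most $\gamma\le0.01$. The output is now $\mathrm{Poi}(u)$, where $u=\gamma|I|\,p+w$.

By Lemma B.3(b),

$$\mathbf E\|u-tp\|_1\le L\eta t+36L^2\eta t+288\Lambda\le0.01\,\rho t.$$

Markov's inequality and condition 2 give $\mathbf EF(\mathrm{Poi}(u))\le\beta+0.01$. Altogether, $\mathbf EF(O_L)\le\beta+0.05$, a contradiction. $\Box$

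## C Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1:** The acceptance probability of $\mathcal A$ differs by at least $1/3$ between the two hypotheses. Hence $\kappa s\ge1/3$, and so $\rho\le1/2$.

Fix a distribution $p$ within distance $\tau-\Delta$ of a member of $\mathcal P_0$ or $\mathcal P_1$. Call an answer *wrong* if it is wrong for $p$. On samples from any $q$ with $d_{TV}(p,q)\le\rho$, the tester $\mathcal A$ is wrong with probability at most $1/3+0.01$. If $\rho=\Delta$, this follows from tolerance. Otherwise, couple $p^s$ and $q^s$ with at most $s\rho$ expected differences, and use $\kappa s\rho=0.01$.

Let $F(S)$ be the probability that one iteration of step 3 is wrong when Resample returns $S$. The inputs that $\mathcal A$ receives from $S$ and from $S+e_x$ can be coupled to be neighbors. Thus condition 1 of Theorem 3.1 holds.

Next, suppose $\|u-tp\|_1\le\rho t$. Then $\|u\|_1\ge400s$, and $q=u/\|u\|_1$ satisfies $d_{TV}(p,q)\le\rho$. By Chebyshev's inequality, $\mathrm{Poi}(u)$ has fewer than $s$ elements with probability at most $0.01$. When it has at least $s$ elements, $\mathcal A$ receives $s$ i.i.d. samples from $q$. Thus condition 2 holds with $\beta=1/3+0.02$.

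Since $1/(\kappa t)\le\rho$ and $\rho\ge\Delta$, the exponent in Theorem 3.1 is at least $K$ when $c_1=c/800$. So, with probability at least $1-e^{-K}$ over $X$, each iteration is wrong with conditional probability at most $0.46$. The iterations are independent given $X$. By Hoeffding's inequality, their majority is then wrong with probability at most $e^{-2(0.04)^2\cdot400K}\le e^{-K}$. $\Box$

**Proof of Theorem 4.2:** Put $r=\ln(1/\delta)/\xi$, so that $\delta^{1/\xi}=e^{-r}$ and $r\ge\ln3$. We first obtain a $\tau$-tolerant tester with $s$ samples, error $1/3$ and sensitivity $4/r$.

If $\delta\ge1/36$, then $\xi\le4/r$, and the private tester itself works.

Otherwise, let $h(X)$ be its rejection probability, and put $G_0=\{h\le3\delta\}$ and $G_1=\{h\ge1-3\delta\}$. By Markov's inequality, a dataset from a source within distance $\tau$ of a member of $\mathcal P_i$ lies in $G_i$ with probability at least $2/3$. By group privacy,

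$$d_H(G_0,G_1)\ge\frac1\xi\ln\frac1{6\delta}\ge\frac r2.$$

So the tester that rejects with probability $\min\{1,\,2d_H(X,G_0)/r\}$ works.

Apply Theorem 4.1 with $\kappa=4/r$. Taking $m$ to be a large enough constant multiple of $(s/\Delta)\log^3(s/\Delta)$ meets its hypothesis and makes $K\ge2r$. The error is at most $2e^{-2r}\le e^{-r}$. $\Box$

## D Proof of Theorem 4.3

Again let $r=\ln(1/\delta)/\xi$. Take one member of each family and mix it, with weight $\tau$, with the point mass at $1$. Both mixtures produce the all-ones dataset with probability at least $\tau^s$. Hence $2e^{-r}\ge\tau^s$, which gives $r=O(s\log(1/\tau))$.

Take the majority of $k$ independent runs of the given tester. Make it deterministic by always returning its more likely answer, which at most doubles the error. The resulting tester $T$ uses $ks$ samples and has error at most $2e^{-rk/20}$.

Let $d=\lceil4r\rceil$ and $m=ks+d$. Let $G_0\subseteq[n]^m$ consist of the datasets on which $T$ accepts every subsequence of length $ks$. Define $G_1$ in the same way for rejection. A dataset from a source within distance $\tau$ of a member of $\mathcal P_i$ falls outside $G_i$ with probability at most $2m^de^{-rk/20}$. For a suitable $k=O(\log(s+r))=O(\log(s/\tau))$, this is at most $e^{-r}/2\le\delta/2$.

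Two datasets within Hamming distance $d$ share a subsequence of length $ks$, so $d_H(G_0,G_1)>d$. Our tester accepts if and only if

$$d_H(X,G_0)+\mathrm{Lap}(1/\xi)\le d/2.$$

It is $\xi$-private, has error at most $\delta/2+e^{-\xi d/2}/2\le\delta$, and uses $m=O(s\log(s/\tau))$ samples. $\Box$

## E Proofs of Corollaries 4.4 and 4.5

**Proof of Corollary 4.4:** By the Bretagnolle–Huber inequality, every tester with $m$ samples has error at least $e^{-K}/4>3^{-1/\xi}$. Thus $\mathrm{Conf}(0,3^{-1/\xi})>m$. Apply Theorem 4.2 with $\tau'=0$. $\Box$

**Proof of Corollary 4.5:** By Theorem 4.2, each pair has a $(\tau/2)$-tolerant tester with error $3^{-1/\xi}$ and $\tilde O(s/\tau)$ samples. A majority of $O(1+\xi\log M)$ runs gives a tester $T_{ij}$ with error $3^{-1/\xi}/M$.

Run all these testers on one dataset. Accept if and only if there is an $i$ such that $T_{ij}$ accepts for every $j$. A source near $\mathcal P_{0,i}$ is misclassified only if one of $T_{i1},\dots,T_{iM}$ errs. A source near $\mathcal P_{1,j}$ is misclassified only if one of $T_{1j},\dots,T_{Mj}$ errs. The total error is therefore at most $3^{-1/\xi}$, and Theorem 4.3 completes the proof. $\Box$

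## F Proof of Theorem 5.1

Let $m$ be a large enough constant multiple of $N\log^4N$. Let $F$ be the rejection probability of the monotone tester, and define $\bar F$ as in Theorem 3.1 with $\rho=\tau/2$. Put $G=\{X\in[n]^m:\bar F(X)>1/2\}$ and $d=\lceil4/\xi\rceil$.

Our tester replaces each sample, independently with probability $\tau/4$, by a uniform element of $[n]$. On the resulting dataset $X$, it rejects if and only if

$$d_H(X,G)+\mathrm{Lap}(1/\xi)\le d/2.$$

**Proof of Privacy Guarantee:** For each fixing of its coins, the replacement step maps neighbors to neighbors. The second step is the Laplace mechanism.

**Proof of Correctness:** If the source is $p$, then $X\sim\tilde p^{\,m}$, where $\|\tilde p-p\|_1\le\tau/2$ and $\tilde p(x)\ge\tau/(4n)$ for all $x$. The monotone tester therefore errs with probability at most $1/3$ on $\mathrm{Poi}(u)$ whenever $\|u-t\tilde p\|_1\le\rho t$.

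Suppose $p\in\mathcal P_1$. Apply Theorem 3.1 to $\tilde p$ and $1-F$, with $\kappa=1$. By the choice of $m$, we get $\Pr[X\in G]\ge0.9$.

Suppose $p\in\mathcal P_0$. Apply Theorem 3.1 to $\tilde p$ and $F$, with $\kappa=0$. This gives $\Pr[X\in G]\le\exp(-c\rho^2m/\log^3m)$. Fix a set of $d$ positions. If $X$ agrees with a member of $G$ outside these positions, then redrawing them from $\tilde p$ lands in $G$ with probability at least $(\tau/(4n))^d$. Redrawing preserves the law of $X$. A union bound over the sets of positions gives

$$\Pr[d_H(X,G)\le d]\le\Big(\frac{4mn}\tau\Big)^d\exp\Big(-\frac{c\rho^2m}{\log^3m}\Big)\le0.1.$$

In either case, the Laplace noise adds at most $e^{-\xi d/2}/2<0.1$ to the error. $\Box$

## G Proof of Proposition 6.1

The domain is $[N]\times\{0,1\}\times\{0,1\}^N$, and $\mathcal P_0$ contains only the uniform distribution. For strings $\omega,Y_1,\dots,Y_N\in\{0,1\}^N$, consider the law of

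$$(j,\ \omega_j,\ Y_j\oplus b\omega),$$

where $j\in[N]$ and $b\in\{0,1\}$ are uniform. The family $\mathcal P_1$ consists of all these laws.

**Lower bound.** Choose $\omega,Y_1,\dots,Y_N$ uniformly and draw $m$ samples. Condition on their indices $j$. The samples that are first occurrences of their index have independent, uniform second and third coordinates. The dataset can thus be coupled with a uniform dataset so that the two differ only at repeated indices. The expected number of repeats is at most $m^2/N$. A $\xi$-private tester has sensitivity $\xi$, so it needs $\xi m^2/N\ge1/3$.

**Upper bound.** Draw three blocks of $k=\lceil10\sqrt N\rceil$ samples. Call a string a *candidate* if it is zero, or if it is the XOR of the third coordinates of a sample from block one and a sample from block two. Reject if some candidate $\omega'$ satisfies $\omega'_j=z$ for at least three quarters of the samples $(j,z,y)$ in block three.

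If the source is within distance $1/10$ of uniform, each fixed candidate matches a sample with probability at most $0.6$. By Hoeffding's inequality and a union bound over the at most $k^2+1$ candidates, the tester accepts with probability $1-o(1)$.

If the source is within distance $1/10$ of a member of $\mathcal P_1$, then $\omega$ matches a sample with probability at least $0.9$. It remains to show that a nonzero $\omega$ is likely to be a candidate. At most $0.4N$ of the $2N$ atoms lose more than half their mass. So at least $0.6N$ indices $j$ have both of their atoms of mass at least $1/(4N)$. With probability $1-o(1)$, block one contains the atom with $b=0$ for at least $k/10$ of these indices. Block two then misses all the corresponding atoms with $b=1$ with probability at most $e^{-k^2/(40N)}<0.1$. Hence the tester rejects with probability at least $2/3$ for large $N$. $\Box$
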